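\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\bs}{\boldsymbol}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\unu}{\underline{\nu}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{\bf dAEP: A Distributed Anchored Method with Exponential Penalties and an $O(1/k)$ KKT Residual at Every Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

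\begin{abstract}
The distributed Halpern Peaceman--Rachford (dHPR) method of Feng, Sun, Yuan and Zhang solves non-smooth convex composite problems over $N$ agents with a non-ergodic $O(1/k)$ Karush--Kuhn--Tucker (KKT) residual. This bound concerns the network as a whole, and its constant grows like $\sqrt N$. We propose a distributed anchored method with exponential penalties (dAEP), which uses the same proximal mappings and the same number of neighbor exchanges per iteration. After one final average, its output satisfies the Euclidean form of the dHPR bounds up to an absolute constant, and the residual of every agent satisfies a bound that is smaller by a factor of order $\sqrt N/\log^2N$. On an explicit instance this reduces the iteration count from $\Omega(\sqrt N)$ to $O(\log^2N)$. The method also attains $O(\log^2k/k)$ infeasibility and objective excess when no Lagrange multiplier exists. Finally, we show that the best worst-agent rate with neighbor communication alone is $(\log N)^{\Theta(1)}/k$.
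\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies how fast each individual agent in a network of $N\ge2$ agents can approach optimality for the problem
\begin{equation}\label{eq:dop}
 F^*:=\min_{x\in\mb R^p}\ \sum_{i=1}^N f_i(A_ix)+r_i(x).
\end{equation}
Only agent $i$ has access to the matrix $A_i\in\mb R^{m_i\times p}$ and to the proximal mappings of the proper closed convex functions $f_i$ and $r_i$. Both functions may be non-smooth and extended-valued, so the model covers regularized regression as well as problems with private constraints.

Decentralized proximal methods such as \emph{PG-EXTRA} \cite{pgextra} and \emph{NIDS} \cite{nids} treat smooth $f_i$ and have KKT residual rates of order $1/\sqrt k$. Classical ADMM has a worst-case lower bound of that order \cite{admmfails}. Building on the accelerated preconditioned ADMM of Sun et al.\ \cite{accpadmm}, Feng et al.\ \cite{dhpr} introduced \emph{dHPR} for the general model \eqref{eq:dop}. Their main result \cite[Thm.~2]{dhpr} is a non-ergodic $O(1/k)$ bound for the KKT residual and the dual objective error. Later work has extended such bounds to augmented primal--dual methods \cite{reflected}, to majorized ADMM \cite{majorized}, and to monotone inclusions over networks \cite{dffp}. Asymptotic $o(1/k)$ refinements are given in \cite{accpadmm,dffp}.

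These results measure the residual of the whole network in a Hilbert norm. For dHPR the bound is $O(D_0/k)$, where $D_0$ is a Euclidean size of a KKT point, defined in \eqref{eq:D0}. That point contains $N$ copies of a solution $x^*$, so $D_0\ge\sqrt N\|x^*\|$. A typical agent therefore has residual $O(D_0/(\sqrt Nk))$, but a particular agent may be worse by a factor $\sqrt N$. We show that this does happen to dHPR when one agent holds a constraint that the others do not see. The bound also requires a Lagrange multiplier, which need not exist when the constraints are private.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\toprule
\textbf{Algorithm}&\textbf{Network residual}&\textbf{Worst-agent residual}&\textbf{Infeasibility, no multiplier}\\
\midrule
dHPR \cite{dhpr}&$O(D_0/k)$&$O(D_0/k)$&not covered\\
\textbf{dAEP}&$O(D_0/k)$&$O\big(\frac{\log^2N}{\sqrt N}\,D_0/k\big)$&$O(\log^2k/k)$\\
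\bottomrule
\end{tabular}
\caption{Non-ergodic guarantees after $k$ iterations (Theorems~\ref{thm:general} and~\ref{thm:main}).}
\end{table}

We address both issues with a distributed anchored method with exponential penalties (\textbf{dAEP}), in which each local function and each link adjusts its own penalty parameter. Our contributions are the following.
\begin{enumerate}
\item \textbf{A guarantee for every agent.} One output satisfies both $\|\mc R\|=O(D_0/k)$ and $\max_i\mc R_i=O(D_0\log^2N/(\sqrt Nk))$, where $\mc R_i$ is the part of the KKT residual $\mc R$ that belongs to agent $i$ (Theorem~\ref{thm:main}). The assumptions on the problem and the graph are those of \cite{dhpr}. Neighbor exchanges are supplemented by a single network-wide average at the end.
\item \textbf{Rates without multipliers.} The feasibility bounds depend only logarithmically on the size of the multipliers. If there is no multiplier, infeasibility and objective excess are $O(\log^2k/k)$, and the KKT residual still tends to zero (Theorem~\ref{thm:general}).
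\item \textbf{Near-optimality among local methods.} The final average can be replaced by local averages at a polylogarithmic cost (Theorem~\ref{thm:local}). A factor $\sqrt{\log N}$ is unavoidable, even with unlimited computation and message length (Theorem~\ref{thm:lower}).
\end{enumerate}

The closest earlier technique is Sherman's area convexity \cite{sherman}, which solves $\ell_\infty$ regression by coupling an entropy with a weighted quadratic. It was developed further in \cite{cst}, and \cite{jjst} obtained linear convergence for regularized box--simplex games. Our potential is a vector-valued form of this coupling. Those works treat explicit bilinear games. Here the functions are available only through Euclidean proximal mappings, the dual variables are unbounded, and we bound a non-ergodic KKT residual. Other ingredients are credited in Remark~\ref{rmk:credit}.

Section~\ref{sec:prob} defines the local residuals and reformulates the problem. Section~\ref{sec:alg} gives the method and its guarantees, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

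\vspace{1em}
\noindent\textbf{Notations.}
Vector norms are Euclidean and matrix norms are spectral. Bold letters stack local variables, and $\bs A=\operatorname{blkdiag}(A_1,\dots,A_N)$. We write $g^*$ for the conjugate of $g$, and $\prox_g(x)$ for the minimizer of $g+\frac12\|\cdot-x\|^2$. The projection onto the closed unit ball $\mb B\subset\mb R^p$ is $\Pi$, and $N_X$ is the normal cone of a convex set $X$. The letter $C$ denotes absolute constants that may change from line to line.

\section{Problem Formulation}\label{sec:prob}

\subsection{The Communication Graph and the Local Residuals}

\begin{assumption}\label{ass:graph}
The communication graph is undirected and connected. The matrix $W=[a_{ij}]$ is symmetric and doubly stochastic, and $a_{ij}>0$ exactly when $i=j$ or $\{i,j\}$ is a link.
\end{assumption}

Let $\bs U=\sqrt{I-W}\otimes I_p$. Consider a point $(\bs z,\bs s,\bs v,\bs x)$ with $\sum_is_i=0$, that is, with $\bs s$ in the range of $\bs U$. We define the residual $\mc R_i\ge0$ of agent $i$ by
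\begin{equation}\label{eq:Ri}
\begin{aligned}
\mc R_i^2:={}&\|\prox_{f_i}(z_i+A_ix_i)-A_ix_i\|^2+\tfrac12\textstyle\sum_ja_{ij}\|x_i-x_j\|^2\\
&+\|\prox_{r_i}(v_i+x_i)-x_i\|^2+\|A_i^\top z_i+s_i+v_i\|^2 .
\end{aligned}
\end{equation}
Since $\|\bs U\bs x\|^2=\frac12\sum_{i,j}a_{ij}\|x_i-x_j\|^2$, the KKT residual $\mc R$ of \cite{dhpr} satisfies $\|\mc R\|^2=\sum_i\mc R_i^2$. We also set $h(\bs z,\bs v):=\sum_i(f_i^*(z_i)+r_i^*(v_i))+F^*$.

\begin{assumption}\label{ass:sol}
Problem \eqref{eq:dop} has an optimal solution $x^*$, and $F^*$ is finite.
\end{assumption}

\begin{assumption}\label{ass:kkt}
There are $x^*,\bs z^*,\bs v^*,\bs w^*$ such that $z_i^*\in\partial f_i(A_ix^*)$ and $v_i^*\in\partial r_i(x^*)$ for all $i$, and $\bs A^\top\bs z^*+\bs U\bs w^*+\bs v^*=0$.
\end{assumption}

Assumption~\ref{ass:kkt} is the one made in \cite{dhpr}. It implies Assumption~\ref{ass:sol}, and under it $h$ is the dual objective error. Fix positive numbers $\alpha_i\ge\|A_i\|$, and put
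\begin{equation}\label{eq:D0}
\alpha:=\max\{1,\alpha_1,\dots,\alpha_N\},\qquad D_0:=\alpha\big(\sqrt N\|x^*\|+\|\bs z^*\|\big)+\|\bs w^*\|.
\end{equation}
Start dHPR at zero with $\lambda_A^i=\alpha_i^2$, $\lambda_U=2$ and penalty $1/\alpha$. Bounding the seminorm in \cite[Thm.~2]{dhpr} by Euclidean norms gives the benchmark
\begin{equation}\label{eq:bench}
\|\mc R\|\le \frac{CD_0}{k},\qquad |h|\le\frac{CD_0^2}{\alpha k}.
\end{equation}

\subsection{Reformulation}

Suppose that Assumption~\ref{ass:sol} holds, and fix $R>0$ with $R\ge2\|x^*\|$. We use the scaled variables $\xi_i=x_i/R$ in $X:=\mb B^N$, so that $\xi_i^*:=x^*/R$ has norm at most $\frac12$. We call each local function and each link a \emph{port}. A port $e$ has a linear map $B_e$ and a function $g_e$:
\[
\begin{array}{lll}
e=(i,f):&B_e\xi=A_i\xi_i/\alpha_i,&g_e(y)=f_i(R\alpha_iy)/R,\\[2pt]
e=(i,r):&B_e\xi=\xi_i,&g_e(y)=r_i(Ry)/R,\\[2pt]
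e=\{i,j\},\ i<j:\quad&B_e\xi=\xi_i-\xi_j,\quad&g_e=\text{the indicator of }\{0\}.
\end{array}
\]
Write $i\in e$ if $e$ involves agent $i$. Then $B_e\xi=\sum_{i\in e}B_{ei}\xi_i$ with $\|B_{ei}\|\le1$ and at most two terms. With $G(y):=\sum_eg_e(y_e)$, problem \eqref{eq:dop} becomes $\min_{\xi\in X}G(B\xi)$, with value $G^*=F^*/R$. The gain from relaxing every port by $\eps$ is
\[
\Delta(\eps):=G^*-\min\{G(y):\ \xi\in X,\ \|B_e\xi-y_e\|\le\eps\ \text{for all }e\}.
\]
By convexity, compactness and lower semicontinuity, $\Delta$ is finite, concave and nondecreasing, and $\Delta(\eps)\to\Delta(0)=0$ as $\eps\downarrow0$.

A \emph{port multiplier} is a vector $\eta^*$ with $\eta_e^*\in\partial g_e(B_e\xi^*)$ for all $e$ and $B^\top\eta^*=0$. Under Assumption~\ref{ass:kkt}, one is given by
\begin{equation}\label{eq:flow}
\eta^*_{(i,f)}=\alpha_iz_i^*,\qquad\eta^*_{(i,r)}=v_i^*,\qquad\eta^*_{\{i,j\}}=a_{ij}(\phi_i-\phi_j),\quad\text{where }\bs\phi=\bs U^\dagger\bs w^* .
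\end{equation}
It satisfies $\sum_{\{i,j\}}\|\eta^*_{\{i,j\}}\|^2/a_{ij}=\|\bs U\bs\phi\|^2\le\|\bs w^*\|^2$. For any port multiplier, the subgradient inequality gives
\begin{equation}\label{eq:mult}
G^*-G(y)\le\ip{\eta^*}{B\xi-y}\quad\text{for all }\xi,y,\qquad\text{so}\qquad\Delta(\eps)\le\eps\Lambda,\quad\Lambda:=\sum_e\|\eta_e^*\| .
\end{equation}

\section{dAEP: A distributed anchored method with exponential penalties}\label{sec:alg}

\subsection{dAEP}

Let $\sigma>0$. A link receives the base penalty $\sigma_e=\sigma(a_{ij}+1/N)$. For each of its two local ports, an agent takes as $\sigma_e$ the first of $\sigma,2\sigma,4\sigma,\dots$ such that
\begin{equation}\label{eq:init}
\|\prox_{g_e/\sigma_e}(0)\|\le1 .
\end{equation}
This search ends, because the left side decreases to $\dist(0,\operatorname{dom}g_e)\le\frac12$ as $\sigma_e\to\infty$. Links satisfy \eqref{eq:init} trivially. Put $\Sigma:=\sum_e\sigma_e$ and $\smin:=\min_e\sigma_e\ge\sigma/N$.

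If $\eta^*$ is a port multiplier, monotonicity of $\partial g_e$ places $\prox_{g_e/\sigma_e}(0)$ in the ball whose diameter joins $B_e\xi^*$ and $-\eta_e^*/\sigma_e$. Its norm is then at most $\frac12+\|\eta_e^*\|/\sigma_e$. Hence
\begin{equation}\label{eq:sigma}
\sigma_e\le\max\{\sigma,4\|\eta_e^*\|\}\ \text{ at local ports},\qquad\Sigma\le3N\sigma+4\Lambda .
\end{equation}

A \emph{state} is a pair $\omega=(\xi,\theta)$, where $\xi\in X$ and $\theta_e$ is a vector of the size of $B_e\xi$. With $\psi_e(\theta_e):=\sigma_e\cosh\|\theta_e\|$, a state determines
\begin{equation}\label{eq:state}
\rho_e=\psi_e(\theta_e),\quad\lambda_i=\sum_{e\ni i}\rho_e,\quad c_e=8-\frac12\sum_{i\in e}\|\xi_i\|^2\in[7,8],\quad\eta_e=c_e\nabla\psi_e(\theta_e).
\end{equation}
Here $\rho_e$ is the current penalty of port $e$ and $\eta_e$ is its current multiplier. We also write
\[
u=(\xi,\eta),\qquad\pi=\big((\lambda_i\xi_i)_i,\ (\theta_e)_e\big).
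\]
For vectors of this shape, the subscript $i$ selects an agent block and the subscript $e$ selects a port block. Quantities derived from a state such as $\hat\omega$ or $\omega^+$ carry the same mark.

The method runs in stages $j=-J_0,\dots,J$. For integers $\ell\ge5$, $J\ge0$ and $0\le J_0\le\log_2\ell$, set
\begin{equation}\label{eq:schedule}
\eps=2^{-J},\quad\mu=\frac{\eps}{10\ell},\quad\nu_j=2^j\mu,\quad T_0=\frac{1000\,\ell}{\mu},\quad T_j=\frac{600}{\nu_j}\ \ (j\ne0),\quad\gamma=\frac1{100}.
\end{equation}
The total number of iterations $k=1+\sum_jT_j$ satisfies
\begin{equation}\label{eq:k}
10^4\,\ell^2/\eps\le k\le3\cdot10^4\,\ell^2/\eps .
\end{equation}

\begin{algorithm}[ht]
\caption{dAEP for problem \eqref{eq:dop}}\label{alg}
\begin{algorithmic}[1]
\Require $R,\sigma,\ell,J,J_0$. Compute the base penalties, and set $\xi=0$, $\theta=0$, $q=0$.
\For{$j=-J_0,\dots,J$, and $T_j$ times for each $j$,}
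\State $\bar\xi_i=\Pi\big(\xi_i-((B^\top\eta)_i+q_i)/\lambda_i\big)$
\State $\bar y_e=\prox_{g_e/\rho_e}(\eta_e/\rho_e+B_e\xi-q_e)$,\quad $\bar\eta_e=\eta_e+\rho_e(B_e\xi-q_e-\bar y_e)$
\State $d_i=\lambda_i(\xi_i-\bar\xi_i)-(B^\top(\eta-\bar\eta))_i$,\quad $d_e=\bar y_e+q_e-B_e\bar\xi$
\State $\theta_e^+=\theta_e-\gamma d_e$,\quad $\xi_i^+=\Pi\big((\lambda_i\xi_i-\gamma d_i)/\lambda_i^+\big)$
\State $q\leftarrow q+\nu_j(\pi^+-\pi)$,\quad $\omega\leftarrow\omega^+$
\EndFor
\State Execute Lines 2--4 once more.
\State \Return $x_i=R\bar\xi_i$,\ \ $z_i=\bar\eta_{(i,f)}/\alpha_i$,\ \ $v_i=\bar\eta_{(i,r)}$,\ \ $s_i=\sum_{\text{links }e\ni i}B_{ei}^\top\bar\eta_e$
\end{algorithmic}
\end{algorithm}

The output satisfies $\sum_is_i=0$. It comes with the points $y_i:=R\alpha_i\bar y_{(i,f)}$ and $x_i':=R\bar y_{(i,r)}$, for which $z_i\in\partial f_i(y_i)$ and $v_i\in\partial r_i(x_i')$ hold exactly. Since $I-\prox$ is nonexpansive, the first and third terms of \eqref{eq:Ri} are at most $\|A_ix_i-y_i\|^2$ and $\|x_i-x_i'\|^2$. We denote the objective value and the stationarity residuals by
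\[
\bar F:=\sum_if_i(y_i)+r_i(x_i')=RG(\bar y),\qquad\tau_i:=A_i^\top z_i+s_i+v_i=(B^\top\bar\eta)_i .
\]

\begin{remark}[Connection with existing algorithms]\label{rmk:credit}
Lines 2--4 are a forward--backward--forward step \cite{tseng} in a variable metric. Penalties that grow exponentially with the accumulated violation come from the exponential multiplier method \cite{tsengbertsekas}. The vector $q$ plays the role of the Halpern anchor. Doubling $\nu_j$ is the recursive regularization of \cite{allenzhu,chenluo}, and regularization was used to obtain small gradients in general norms in \cite{dg}. For centralized problems, level-set methods \cite{levelset} also produce nearly feasible points without objective excess.
\end{remark}

\subsection{Convergence Analysis}

The three theorems of this subsection are proved in Appendix~\ref{app:main}. The first needs no multiplier.

\begin{theorem}\label{thm:general}
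Suppose that Assumptions \ref{ass:graph} and \ref{ass:sol} hold. Run Algorithm~\ref{alg} with $R\ge2\|x^*\|$, $J_0=0$ and
\begin{equation}\label{eq:ell}
\Sigma+\Delta(\eps)/\eps\le\ee^{\ell}\smin .
\end{equation}
Then, for every agent $i$ and every link $\{i,j\}$,
\begin{equation}\label{eq:feas}
\|x_i-x_j\|\le\eps R,\qquad\|A_ix_i-y_i\|\le\eps\alpha_iR,\qquad\|x_i-x_i'\|\le\eps R,
\end{equation}
where $\eps\le C\ell^2/k$. Moreover,
\[
-R\Delta(\eps)\le\bar F-F^*\le C\eps R\Sigma,\qquad\sum_i\|\tau_i\|+\frac{|h(\bs z,\bs v)|}{R}\le C\big(\eps\Sigma+\Delta(\eps)\big).
\]
\end{theorem}

Since $\Delta(\eps)/\eps\le2^J\Delta(1)$, the choice $\ell=J$ satisfies \eqref{eq:ell} for all large $J$. On every solvable problem, infeasibility and objective excess are therefore $O(\log^2k/k)$, and $\|\mc R\|\to0$.

If a port multiplier exists, \eqref{eq:mult} and \eqref{eq:sigma} show that $\ell\ge\log(3N^2+5N\Lambda/\sigma)$ implies \eqref{eq:ell}. The multiplier then enters \eqref{eq:feas} only through this logarithm, and both objective errors are $O(\ell^2R(N\sigma+\Lambda)/k)$.

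We now state the main result. The \emph{final average} replaces $s_i$ by $s_i-\tau_i+\frac1N\sum_j\tau_j$, which preserves $\sum_is_i=0$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:graph} and \ref{ass:kkt} hold, and let $D\ge D_0$, $D>0$. Run Algorithm~\ref{alg} with any $J\ge0$ and
\[
\sigma=D/\sqrt N,\qquad R=2\sigma/\alpha,\qquad\ell=\lceil5+2\log N\rceil,\qquad J_0=\lfloor\log_2\ell\rfloor,
\]
and apply the final average. Then
\[
\max_i\mc R_i\le\frac{C\log^2N}{\sqrt N}\cdot\frac Dk,\qquad\|\mc R\|\le\frac{CD}{k},\qquad|h(\bs z,\bs v)|+|\bar F-F^*|\le\frac{CD^2}{\alpha k}.
\]
\end{theorem}

With $D=D_0$, the last two bounds recover \eqref{eq:bench} with no logarithmic loss. The first improves the consequence $\max_i\mc R_i\le CD_0/k$ of \eqref{eq:bench} by a factor of order $\sqrt N/\log^2N$.

On a spanning tree, the final average takes at most twice the diameter in communication rounds. The next result avoids this additive cost.

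\begin{theorem}\label{thm:local}
Suppose that Assumptions \ref{ass:graph} and \ref{ass:kkt} hold. Let $R\ge2\|x^*\|$, and let $\sigma\ge\max_i\sum_{e\ni i}\|\eta_e^*\|$ for some port multiplier $\eta^*$. Run Algorithm~\ref{alg} with $J_0=0$ and $\ell=\lceil5+2\log N\rceil$. Then $\bs s$ can be corrected by averaging over clusters that depend only on the graph and on $\eps$, so that
\[
\max_i\mc R_i\le C\eps(\alpha R+\sigma\log N).
\]
The whole procedure takes $T\le C\eps^{-1}\log^4N$ rounds, in each of which an agent sends at most one vector of $\mb R^p$ to each neighbor. In particular, $\max_i\mc R_i\le C(\alpha R+\sigma)\log^5N/T$.
\end{theorem}

\subsection{Implementation of dAEP}

Both endpoints of a link store and update its vectors $\theta_e$ and $q_e$. An iteration then requires two neighbor exchanges, one for $\xi_i$ and one for $\bar\xi_i$. Each agent evaluates one proximal mapping of $f_i$, one of $r_i$, and two products with each of $A_i$ and $A_i^\top$. All other steps are explicit. Under the hypotheses above, the search \eqref{eq:init} takes $O(\ell)$ proximal evaluations and no communication.

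\begin{remark}[Unknown $D_0$]
To reach $\max_i\mc R_i\le\mathrm{tol}$ without knowing $D_0$, apply Theorem~\ref{thm:main} for $l=0,1,\dots$ with $D=2^l\sqrt N\,\mathrm{tol}$ and with $J-l$ equal to a large absolute constant. Abandon a run if the search \eqref{eq:init} exceeds $15N\sigma$, which by \eqref{eq:SQ} cannot happen when $D\ge D_0$. Stop when the residual test passes. The run lengths are geometric, so the total is $O\big(\log^2N\,(1+D_0/(\sqrt N\,\mathrm{tol}))\big)$ iterations, with $O(1)$ network-wide aggregations per run.
\end{remark}

\begin{remark}[Scope of the comparison]
Unlike dHPR, dAEP fixes its horizon in advance and stores two vectors per link. Our comparison is with the Euclidean form \eqref{eq:bench}; the seminorm in \cite[Thm.~2]{dhpr} can be smaller on particular instances. Our absolute constants are large, and we make no claim about practical performance.
\end{remark}

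\section{Lower Bounds}\label{sec:lower}

We first show that the factor $\sqrt N$ is a property of dHPR itself. The proofs for this section are in Appendix~\ref{app:lower}.

\begin{proposition}\label{prop:dhpr}
Let $p=1$, $a_{ij}=1/N$, $A_i=0$ and $f_i=0$. Let $r_1$ be the indicator of $\{1\}$, and let $r_i=0$ for $i\ge2$. Start dHPR \cite[Alg.~3]{dhpr} at zero with any admissible parameters. Its $k$th output has $\mc R_1\ge1/4$ for all $1\le k\le\sqrt{N/12}$.
\end{proposition}

On this instance the multipliers are zero and $D_0=\sqrt N$ with $\alpha=1$. By Theorem~\ref{thm:main}, dAEP reaches $\max_i\mc R_i<1/4$ in $O(\log^2N)$ iterations.

Call a deterministic method \emph{$T$-local} if the output of each agent depends only on $W$ and on the data of the agents within distance $T$. Every deterministic method with $T$ communication rounds is $T$-local.

\begin{theorem}\label{thm:lower}
Let $n\ge16$ be a multiple of $8$, let $1\le L\le2^n$ be an integer, and put $T=nL/8$. There is a network satisfying Assumption~\ref{ass:graph}, with $2^n\le N\le2^{3n}$, that has the following property. For every $T$-local method there is an instance with $A_i=0$, $\|x^*\|=1$ and zero multipliers on which
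\[
\max_i\mc R_i\ge\frac{\sqrt{\log_2N}}{56\,T}.
\]
\end{theorem}

Thus Theorem~\ref{thm:local} is optimal up to the power of $\log N$, and that power cannot be zero. On instances with zero multipliers, Theorem~\ref{thm:general} with small $\sigma$ gives the upper bound $O(\log^2N/T)$ without any averaging.

\section{Conclusion}\label{sec:conclusion}

With local exponential penalties, the $O(1/k)$ KKT residual of dHPR can be shared among the agents evenly up to a factor $\log^2N$, at the cost of an absolute constant in the network-wide bounds. The same iteration has nearly $O(1/k)$ infeasibility and objective excess without a constraint qualification. The exact power of $\log N$ remains open.

\appendix
\section{Proof of Main Theorems}\label{app:main}

We show that each stage contracts a potential toward the solution of a regularized KKT system. The long stage $j=0$ makes the potential smaller than $\smin$, and from then on it controls every block separately.

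\subsection{The potential}

Let $\mc D_e(\theta,\hat\theta)=\psi_e(\theta)-\psi_e(\hat\theta)-\ip{\nabla\psi_e(\hat\theta)}{\theta-\hat\theta}$ and $S_e=\mc D_e(\theta,\hat\theta)+\mc D_e(\hat\theta,\theta)$.

\begin{lemma}\label{lem:psi}
For vectors $\theta,\hat\theta$ at port $e$, and $t=\|\theta\|$, the following hold.
\begin{enumerate}
\item[(i)] $\log\psi_e$ is $1$-Lipschitz, and $\sigma_eI\preceq\nabla^2\psi_e(\theta)\preceq\psi_e(\theta)I$.
\item[(ii)] $\mc D_e(\theta,\hat\theta)\ge\frac{\sigma_e}2\|\theta-\hat\theta\|^2$ and $\mc D_e(\theta,\hat\theta)\ge\big(\psi_e(\theta)^{1/2}-\psi_e(\hat\theta)^{1/2}\big)^2$.
\item[(iii)] $S_e\ge\psi_e(\theta)\|\theta-\hat\theta\|^2/(2+2t)$.
\item[(iv)] $\ip{\nabla\psi_e(\theta)}{\theta}\ge\max\{\sigma_et^2,\ 2(\psi_e(\theta)-\sigma_e),\ (t-1)\psi_e(\theta)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\nabla\psi_e(\theta)=\varphi\theta$ with $\varphi=\sigma_e\sinh(t)/t$, and the eigenvalues of the Hessian are among $\varphi$ and $\sigma_e\cosh t$. This gives (i) and the first part of (ii). The function $a=\psi_e^{1/2}$ is convex because $\cosh$ is log-convex and increasing on $[0,\infty)$. Hence $\mc D_e\ge a^2-\hat a^2-2\hat a(a-\hat a)=(a-\hat a)^2$. For (iii), write
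\[
S_e=\tfrac12(\varphi+\hat\varphi)\|\theta-\hat\theta\|^2+\tfrac12(\varphi-\hat\varphi)(t^2-\hat t^2).
\]
The last term is nonnegative, and $\varphi\ge\psi_e(\theta)/(1+t)$ because $\tanh t\ge t/(1+t)$. Part (iv) follows from the power series of $t\sinh t$ and from $t\sinh t=t\cosh t-t\ee^{-t}$.
\end{proof}

For two states define
\begin{equation}\label{eq:V}
V(\omega,\hat\omega):=\frac12\sum_i\lambda_i\|\xi_i-\hat\xi_i\|^2+\sum_e\hat c_e\mc D_e(\theta_e,\hat\theta_e).
\end{equation}
Put $\Phi(\omega)=\sum_i\lambda_i\|\xi_i\|^2+\sum_ec_e\rho_e$. Using $\sum_e(c_e-\hat c_e)\rho_e=\frac12\sum_i\lambda_i(\|\hat\xi_i\|^2-\|\xi_i\|^2)$, one finds $V(\omega,\hat\omega)=\Phi(\omega)-\Phi(\hat\omega)-\ip{\hat u}{\pi-\hat\pi}$. Therefore
\begin{align}
V(\omega,\hat\omega)+V(\hat\omega,\omega)&=\ip{\pi-\hat\pi}{u-\hat u},\label{eq:sym}\\
V(\omega,\hat\omega)-V(\omega,\hat\omega')-V(\hat\omega',\hat\omega)&=\ip{\pi-\hat\pi'}{\hat u'-\hat u}.\label{eq:three}
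\end{align}

We use two metrics on states. The first, $|\omega-\hat\omega|_\infty$, is the largest norm of a block of $\omega-\hat\omega$. The second, $\dist(\omega,\hat\omega)$, is the Euclidean distance between the images under
\[
\omega\mapsto\big((\sqrt{\lambda_i}\,\xi_i)_i,\ (\sqrt{\rho_e})_e,\ (\sqrt{\sigma_e}\,\theta_e)_e\big).
\]
The reverse triangle inequality gives $(\lambda_i^{1/2}-\hat\lambda_i^{1/2})^2\le\sum_{e\ni i}(\rho_e^{1/2}-\hat\rho_e^{1/2})^2$. With Lemma~\ref{lem:psi}(ii), this yields $\dist^2\le2\sum_i\lambda_i\|\xi_i-\hat\xi_i\|^2+(4+1+2)\sum_e\mc D_e$. Hence
\begin{equation}\label{eq:metrics}
\dist(\omega,\hat\omega)^2\le4V(\omega,\hat\omega),\qquad\smin|\omega-\hat\omega|_\infty^2\le2V(\omega,\hat\omega).
\end{equation}

Let $K(\xi,\eta)=(B^\top\eta,-B\xi)$, which is skew, and let $\mc T(\xi,\eta)=\big(N_X(\xi),(\partial g_e^*(\eta_e))_e\big)+K(\xi,\eta)$, which is monotone. Given $\nu>0$ and a vector $b$, call a state $\hat\omega$ a \emph{target} for $(\nu,b)$ if $0\in\mc T\hat u+\nu\hat\pi+b$.

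\begin{lemma}\label{lem:target}
Every pair $(\nu,b)$ has a target. If $\omega$ is a state, $\hat\omega$ is a target for $(\nu,b)$, and $\hat\omega'$ is a target for $(2\nu,b-\nu\pi)$, then $V(\omega,\hat\omega')\le V(\omega,\hat\omega)$.
\end{lemma}

\begin{proof}
For $\xi\in X$, let $y_e(\xi)$ minimize $g_e(y)+\nu c_e(\xi)\psi_e((B_e\xi-b_e-y)/\nu)$. The smooth term is strongly convex uniformly in $\xi$, and its gradient is continuous in $\xi$. So $y_e(\xi)$ is well defined and continuous. With $\theta_e(\xi)=(B_e\xi-b_e-y_e(\xi))/\nu$, optimality says $\eta_e\in\partial g_e(y_e)$, which is the port block of the target inclusion. The agent blocks hold at any fixed point of the continuous map
\[
\xi\mapsto\big(\Pi(\xi_i-(B^\top\eta)_i-\nu\lambda_i\xi_i-b_i)\big)_i
\]
of $X$ into itself. Brouwer's theorem provides one.

For the second claim, monotonicity of $\mc T$ and \eqref{eq:sym} give $\ip{\pi-\hat\pi'}{\hat u'-\hat u}\ge\ip{\hat\pi'-\hat\pi}{\hat u'-\hat u}\ge0$. Now apply \eqref{eq:three}.
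\end{proof}

\subsection{One iteration}

Let $\bar u=(\bar\xi,\bar\eta)$ and $\delta=u-\bar u$. Let $H$ be block diagonal with blocks $\lambda_iI$ and $\rho_e^{-1}I$, and write $\|\delta\|_H^2=\ip{\delta}{H\delta}$. Lines 2--4 of Algorithm~\ref{alg} give
\begin{equation}\label{eq:incl}
d=(H-K)\delta,\qquad d-q\in\mc T\bar u .
\end{equation}
By the Cauchy--Schwarz inequality, $\|K\delta\|_{H^{-1}}^2\le2\|\delta\|_H^2$. Since $K$ is skew,
\begin{equation}\label{eq:dnorm}
\ip d\delta=\|\delta\|_H^2,\qquad\|d\|_{H^{-1}}^2\le3\|\delta\|_H^2 .
\end{equation}

\begin{lemma}\label{lem:step}
Suppose that $q=\nu\pi+b$ with $0<\nu\le1/(10\ell)$, and that $\|\theta_e\|\le3\ell$ and $\|q_e\|\le1$ for all $e$. If $\hat\omega$ is a target for $(\nu,b)$, then
\[
V(\omega^+,\hat\omega)\le\Big(1-\frac\nu{200}\Big)V(\omega,\hat\omega)-\frac{\|\delta\|_H^2}{400}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the penalties change slowly.} The argument of the proximal mapping in Line 3 has norm at most $8+2+1$. By \eqref{eq:init}, $\rho_e\ge\sigma_e$ and nonexpansiveness, $\|\bar y_e\|\le12$. Thus $\|d_e\|\le15$. By Lemma~\ref{lem:psi}(i), $\psi_e$ stays within a factor $\kappa=\ee^{0.15}$ of $\rho_e$ on the segment from $\theta_e$ to $\theta_e^+$. Put $\chi_e=\rho_e^+-\rho_e$ and $\chi_i=\lambda_i^+-\lambda_i$. Then $\lambda_i^+\ge\lambda_i/\kappa$, and
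\begin{equation}\label{eq:slow}
|\chi_e|\le\kappa\gamma\rho_e\|d_e\|,\qquad\frac{\chi_i^2}{\lambda_i}\le\sum_{e\ni i}\frac{\chi_e^2}{\rho_e},\qquad\mc D_e(\theta_e^+,\theta_e)\le\frac{\kappa\gamma^2}2\rho_e\|d_e\|^2 .
\end{equation}

\emph{Step 2: the change in $V$.} Write Line 5 as $\xi_i^+=\Pi(\xi_i-(\gamma d_i+\chi_i\xi_i)/\lambda_i^+)$. Nonexpansiveness of $\Pi$ gives
\[
\frac{\lambda_i^+}2\|\xi_i^+-\hat\xi_i\|^2\le\frac{\lambda_i}2\|\xi_i-\hat\xi_i\|^2-\gamma\ip{d_i}{\xi_i-\hat\xi_i}+\frac{\chi_i}2\big(\|\hat\xi_i\|^2-\|\xi_i\|^2\big)+\frac{\|\gamma d_i+\chi_i\xi_i\|^2}{2\lambda_i^+}.
\]
The third terms on the right sum to $\sum_e(c_e-\hat c_e)\chi_e$. The port sum in \eqref{eq:V} changes by $\sum_e(\hat c_e\chi_e+\gamma\ip{\hat\eta_e}{d_e})$. Also $c_e\chi_e=-\gamma\ip{\eta_e}{d_e}+c_e\mc D_e(\theta_e^+,\theta_e)$. Adding these and using \eqref{eq:slow}, we obtain
\begin{align}
V(\omega^+,\hat\omega)-V(\omega,\hat\omega)&\le-\gamma\ip d{u-\hat u}+\kappa\gamma^2\sum_i\frac{\|d_i\|^2}{\lambda_i}+(2\kappa^3+4\kappa)\gamma^2\sum_e\rho_e\|d_e\|^2\notag\\
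&\le-\gamma\ip d{u-\hat u}+24\gamma^2\|\delta\|_H^2 .\label{eq:descent}
\end{align}
The last line uses $2\kappa^3+4\kappa\le8$ and \eqref{eq:dnorm}.

\emph{Step 3: the linear term.} Let $S=\ip{\pi-\hat\pi}{u-\hat u}$. By \eqref{eq:sym},
\[
S\ge V(\omega,\hat\omega),\qquad S\ge\frac12\sum_i\lambda_i\|\xi_i-\hat\xi_i\|^2+7\sum_eS_e .
\]
Monotonicity of $\mc T$ and \eqref{eq:incl} give $\ip{d-\nu(\pi-\hat\pi)}{\bar u-\hat u}\ge0$, that is,
\begin{equation}\label{eq:linear}
\ip d{u-\hat u}\ge\|\delta\|_H^2+\nu S-\nu\ip{\pi-\hat\pi}{\delta}.
\end{equation}
Write $\pi_i-\hat\pi_i=\lambda_i(\xi_i-\hat\xi_i)+\sum_{e\ni i}(\rho_e-\hat\rho_e)\hat\xi_i$. The terms of $\ip{\pi-\hat\pi}{\delta}$ are bounded as follows:
\begin{align*}
\lambda_i\ip{\xi_i-\hat\xi_i}{\delta_i}&\le\tfrac14\lambda_i\|\xi_i-\hat\xi_i\|^2+\lambda_i\|\delta_i\|^2,\\
|\rho_e-\hat\rho_e|\,\|\delta_i\|&\le\tfrac32S_e+\rho_e\|\delta_i\|^2,\\
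\ip{\theta_e-\hat\theta_e}{\delta_e}&\le\tfrac12S_e+(1+3\ell)\|\delta_e\|^2/\rho_e .
\end{align*}
For the second line, let $a=|\rho_e^{1/2}-\hat\rho_e^{1/2}|$. Then $|\rho_e-\hat\rho_e|\le a^2+2a\rho_e^{1/2}$ and $\|\delta_i\|\le2$, so the left side is at most $3a^2+\rho_e\|\delta_i\|^2$. Lemma~\ref{lem:psi}(ii) gives $a^2\le S_e/2$. The third line follows from Lemma~\ref{lem:psi}(iii) and Young's inequality.

Each port has at most two agents, so $\ip{\pi-\hat\pi}\delta\le S/2+(1+3\ell)\|\delta\|_H^2$. Since $\nu(1+3\ell)\le\frac12$, \eqref{eq:linear} yields $\ip d{u-\hat u}\ge\frac12\|\delta\|_H^2+\frac\nu2V(\omega,\hat\omega)$. Substitute this into \eqref{eq:descent} with $\gamma=1/100$.
\end{proof}

\subsection{The stages}

Let $\omega^{(j)}$ be the state at the end of stage $j$, and let $\omega^{(-J_0-1)}=0$. Put $\unu=\nu_{-J_0}$. Define $w_{-J_0}=\unu$ and $w_l=\nu_l-\nu_{l-1}$ for $l>-J_0$. By Line 6, at any time in stage $j$,
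\begin{equation}\label{eq:q}
q=\sum_{l=-J_0}^jw_l\big(\pi-\pi^{(l-1)}\big),\qquad\sum_{l=-J_0}^jw_l=\nu_j .
\end{equation}
Thus $q=\nu_j\pi+b^{(j)}$, where $b^{(-J_0)}=0$ and $b^{(j+1)}=b^{(j)}-\nu_j\pi^{(j)}$. Choose a target $\hat\omega^{(j)}$ for each pair $(\nu_j,b^{(j)})$. From now on, $\hat\omega$ denotes the first target $\hat\omega^{(-J_0)}$, and
\[
E:=\Sigma+\ip{\hat\eta}{\hat\theta},\qquad\beta_e:=B_e\bar\xi-\bar y_e=q_e-d_e .
\]

\begin{lemma}\label{lem:stages}
Suppose that $E\le\ee^{2\ell}\smin$. Then the following hold.
\begin{enumerate}
\item[(a)] Every state of the run has $\sum_e\rho_e\le49E$ and $\max_e\|\theta_e\|\le3\ell$.
\item[(b)] $\dist(\omega^{(j)},\omega^{(j-1)})\le4^{1-j-J_0}\sqrt E$ for all $j$, and $|\omega^{(j)}-\omega^{(j-1)}|_\infty\le4^{-j}/100$ for $j\ge1$.
\item[(c)] At the last evaluation, $\|d_i\|\le\unu\lambda_i$, $\|d_e\|\le\unu$, $\|\delta_e\|\le\unu\rho_e$ and $\|\beta_e\|\le\eps$. In particular, \eqref{eq:feas} holds.
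\end{enumerate}
\end{lemma}

\begin{proof}
Set $V_j=16^{-j-J_0}E$ for $j\le0$ and $V_j=16^{1-j-J_0}\ee^{-5\ell}E$ for $j\ge1$. In both cases $V_j\le16^{-j-J_0}E$. We show by induction over the iterations that $V(\omega,\hat\omega^{(j)})\le V_j$ throughout stage $j$. At the start, \eqref{eq:V} gives $V(0,\hat\omega)\le E$.

Assume the bound up to the current state. By \eqref{eq:metrics}, any two states so far in the same stage $l$ are at distance at most $4\sqrt{V_l}$. Summing over the stages gives $\dist(\omega,0)\le\frac{16}3\sqrt E$. Hence $\sum_e\rho_e\le(\sqrt\Sigma+\frac{16}3\sqrt E)^2\le49E$. It follows that $\cosh\|\theta_e\|\le49\ee^{2\ell}$, and so $\|\theta_e\|\le3\ell$. By \eqref{eq:q}, $\|q_e\|\le6\ell\nu_j\le1$.

Lemma~\ref{lem:step} therefore applies, and the potential shrinks by the factor $1-\nu_j/200$. Over a whole stage it shrinks by $\ee^{-5\ell}$ if $j=0$, and by $\ee^{-3}\le1/16$ otherwise. So it ends at most $V_{j+1}$. By Lemma~\ref{lem:target}, changing the target does not increase it. This completes the induction and proves (a) and the first part of (b). For $j\ge1$, \eqref{eq:metrics} gives
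\[
|\omega^{(j)}-\omega^{(j-1)}|_\infty\le2\sqrt{2V_j/\smin}\le8\sqrt2\,\ee^{-3\ell/2}\,4^{-j}\le4^{-j}/100 .
\]

For (c), apply Lemma~\ref{lem:step} at the last state. Since $2^{-J-J_0}=10\ell\unu\le1$ and $\ell\ge5$,
\[
3\|\delta\|_H^2\le1200V_{J+1}\le120000\,\ell^2\ee^{-3\ell}\,\unu^2\smin\le\unu^2\smin .
\]
With \eqref{eq:dnorm} and $\lambda_i,\rho_e\ge\smin$, this gives the first three bounds. At the end of stage $0$ we have $\|q_e\|\le6\ell\mu$. By (b), the later stages change $q_e$ by at most $\sum_{j\ge1}\nu_j4^{-j}/100\le\mu/100$. Hence $\|\beta_e\|\le6\ell\mu+2\mu\le\eps$.
\end{proof}

We record four relations for the proofs below. Since $\bar\eta_e\in\partial g_e(\bar y_e)$, the subgradient inequality and the Fenchel equality give
\begin{gather}
\sum_i\ip{\tau_i}{\xi_i^*-\bar\xi_i}+\ip{\bar\eta}{\beta}\le G^*-G(\bar y),\label{eq:energy}\\
h(\bs z,\bs v)/R=\sum_i\ip{\tau_i}{\bar\xi_i}-\ip{\bar\eta}\beta+G^*-G(\bar y).\label{eq:h}
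\end{gather}
By \eqref{eq:incl}, $\tau_i=d_i-q_i-n_i$ with $n_i\in N_{\mb B}(\bar\xi_i)$. Because $\|\xi_i^*\|\le\frac12$, we have $\ip{n_i}{\bar\xi_i-\xi_i^*}\ge\frac12\|n_i\|$. Therefore
\begin{equation}\label{eq:node}
\ip{\tau_i}{\xi_i^*-\bar\xi_i}\ge\tfrac12\|\tau_i\|-2\|d_i-q_i\| .
\end{equation}

Finally, the first target satisfies $\hat\eta_e\in\partial g_e(\hat y_e)$ with $\hat y=B\hat\xi-\unu\hat\theta$, so \eqref{eq:energy} holds for it as well. Its agent terms are at least $\unu\hat\lambda_i\ip{\hat\xi_i}{\hat\xi_i-\xi_i^*}\ge-\unu\hat\lambda_i/16$, and $\sum_i\hat\lambda_i\le2\sum_e\hat\rho_e$. Lemma~\ref{lem:psi}(iv) gives $\frac12\ip{\hat\eta}{\hat\theta}\ge4\sum_e(\hat\rho_e-\sigma_e)$. Hence
\begin{equation}\label{eq:first}
\tfrac12\ip{\hat\eta}{\hat\theta}+3\sum_e\hat\rho_e\le4\Sigma+\big(G^*-G(\hat y)\big)/\unu .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:general}}

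Here $\unu=\mu$. Let $\hat t=\max_e\|\hat\theta_e\|$. Since $\Delta$ is concave and nondecreasing,
\[
G^*-G(\hat y)\le\Delta(\mu\hat t)\le\mu\max\{10\ell,\hat t\}\,\Delta(\eps)/\eps .
\]
By \eqref{eq:ell}, the right side of \eqref{eq:first} is at most $\max\{10\ell,\hat t\}\ee^\ell\smin$. If $\hat t>10\ell$, this gives $3\cosh\hat t\le\hat t\ee^{\hat t/10}$, which is false. So $\hat t\le10\ell$ and $E\le21\ell\ee^\ell\smin\le\ee^{2\ell}\smin$. Lemma~\ref{lem:stages} now gives \eqref{eq:feas}, and with it $G^*-G(\bar y)\le\Delta(\eps)$.

Consider the last evaluation, and let $t_e=\|\theta_e\|$. As $J_0=0$, we have $q=\mu\pi^{(0)}+\sum_{j\ge1}\nu_j(\pi^{(j)}-\pi^{(j-1)})$. By Lemma~\ref{lem:stages}(b), the states $\omega^{(j)}$ with $j\ge0$ are within $1/300$ of the last state in $|\cdot|_\infty$. By Lemma~\ref{lem:psi}(i), we get $\lambda_i^{(j)}\le\ee^{1/300}\lambda_i$ for $j\ge0$ and $\|\pi_i^{(j)}-\pi_i^{(j-1)}\|\le3\lambda_i4^{-j}/100$ for $j\ge1$. Together with Lemma~\ref{lem:stages}(c), this gives
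\begin{equation}\label{eq:point}
\|\beta_e-\mu\theta_e\|\le2\mu,\qquad\|d_i-q_i\|\le3\mu\lambda_i,\qquad\|\bar\eta_e\|\le9\rho_e .
\end{equation}
By Lemma~\ref{lem:psi}(iv) and $\mu t_e\le1$,
\begin{equation}\label{eq:port}
\ip{\bar\eta_e}{\beta_e}=\mu\ip{\eta_e}{\theta_e}-\mu\ip{\delta_e}{\theta_e}+\ip{\bar\eta_e}{\beta_e-\mu\theta_e}\ge\mu(7t_e-26)\rho_e .
\end{equation}
Substituting \eqref{eq:node}, \eqref{eq:point} and \eqref{eq:port} into \eqref{eq:energy} yields
\[
\tfrac12\sum_i\|\tau_i\|+\mu\sum_e(7t_e-38)\rho_e\le G^*-G(\bar y).
\]
Considering $t\le9$ and $t>9$ separately shows that
\begin{equation}\label{eq:absorb}
(7t-52)\cosh t\ge(1+t)\cosh t-C\qquad(t\ge0).
\end{equation}
Therefore
\[
\tfrac12\sum_i\|\tau_i\|+\mu\sum_e(1+t_e)\rho_e\le C\mu\Sigma+G^*-G(\bar y)\le C\mu\Sigma+\Delta(\eps).
\]
This bounds $\sum_i\|\tau_i\|$. Since the left side is nonnegative, it also gives $G(\bar y)-G^*\le C\mu\Sigma$. By \eqref{eq:point}, $|\ip{\bar\eta}\beta|\le18\mu\sum_e(1+t_e)\rho_e$, so \eqref{eq:h} gives the bound on $h$. \qed

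\subsection{Proof of Theorem~\ref{thm:main}}

\emph{The size of $E$.} We have $R\ge2\|x^*\|$. Take $\eta^*$ from \eqref{eq:flow}, and put $Q=\sum_e\|\eta_e^*\|^2/\sigma_e$. Since $\|\bs v^*\|\le\alpha\|\bs z^*\|+\sqrt2\|\bs w^*\|\le\sqrt2D$, the sum of $\|\eta_e^*\|^2$ over the local ports is at most $3D^2=3N\sigma^2$. At these ports, \eqref{eq:sigma} implies $\sigma_e\le\sigma+4\|\eta_e^*\|^2/\sigma$. The links contribute at most $N\sigma$ to $\Sigma$ and at most $\|\bs w^*\|^2/\sigma$ to $Q$. Hence
\begin{equation}\label{eq:SQ}
\Sigma\le15N\sigma,\qquad Q\le4N\sigma .
\end{equation}
By \eqref{eq:mult} and Lemma~\ref{lem:psi}(iv),
\[
\big(G^*-G(\hat y)\big)/\unu\le\ip{\eta^*}{\hat\theta}\le Q/4+\sum_e\sigma_e\|\hat\theta_e\|^2\le Q/4+\ip{\hat\eta}{\hat\theta}/7 .
\]
Then \eqref{eq:first} gives $E\le13\Sigma+Q\le199N\sigma\le\ee^{2\ell}\smin$, so Lemma~\ref{lem:stages} applies. Also $2^{J_0}>\ell/2$, so \eqref{eq:k} gives $\unu\le C/k$ and $\eps\le C\log^2N/k$.

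\emph{Feasibility.} By \eqref{eq:feas}, each of the first three terms of $\mc R_i^2$ is at most $(\eps\alpha R)^2=4\eps^2D^2/N$. At the last evaluation, $q=\sum_j\nu_j(\pi^{(j)}-\pi^{(j-1)})$. By Lemma~\ref{lem:stages}(b),
\begin{equation}\label{eq:sums}
\sum_j\nu_j\dist(\omega^{(j)},\omega^{(j-1)})\le8\unu\sqrt E,\qquad\sum_j\nu_j\dist(\omega^{(J)},\omega^{(j-1)})\le11\unu\sqrt E .
\end{equation}
The first bound and $\|d_e\|\le\unu$ give
\begin{equation}\label{eq:l2}
\sum_e\sigma_e\|\beta_e\|^2\le81\unu^2E .
\end{equation}
We have $\sigma_e\ge\sigma$ at local ports and $\sigma_e\ge\sigma a_{ij}$ at links. The first three terms of \eqref{eq:Ri}, summed over $i$, are therefore at most $81\alpha^2R^2\unu^2E/\sigma\le CD^2/k^2$.

\emph{Stationarity and objective errors.} For two states $\omega,\omega'$ of the run, we have
\[
\|\pi_i-\pi_i'\|\le\sqrt{\lambda_i}\,\big\|\sqrt{\lambda_i}\xi_i-\sqrt{\lambda_i'}\xi_i'\big\|+\sqrt{\lambda_i'}\,\big|\sqrt{\lambda_i}-\sqrt{\lambda_i'}\big| .
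\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:stages}(a) then give
\begin{equation}\label{eq:l1}
\sum_i\|\pi_i-\pi_i'\|+\sum_e|\rho_e-\rho_e'|\le C\sqrt E\,\dist(\omega,\omega').
\end{equation}
By \eqref{eq:sums} and Lemma~\ref{lem:stages}(c), it follows that $\sum_i\|d_i-q_i\|\le C\unu E$.

Next, Lemma~\ref{lem:stages}(c) gives $\ip{\bar\eta_e}{\beta_e}=\ip{\eta_e}{q_e-d_e}-\ip{\delta_e}{\beta_e}\ge\ip{\eta_e}{q_e}-9\unu\rho_e$. By \eqref{eq:q} and convexity of $\psi_e$,
\[
\ip{\eta_e}{q_e}\ge c_e\sum_jw_j\big(\rho_e-\rho_e^{(j-1)}\big)\ge-8\sum_j\nu_j\big|\rho_e-\rho_e^{(j-1)}\big| .
\]
With \eqref{eq:l1} and \eqref{eq:sums}, this shows that $\ip{\bar\eta}\beta\ge-C\unu E$. Combining \eqref{eq:energy}, \eqref{eq:node}, \eqref{eq:mult} and \eqref{eq:l2}, we get
\[
\tfrac12\sum_i\|\tau_i\|+\ip{\bar\eta}\beta-C\unu E\le G^*-G(\bar y)\le\ip{\eta^*}\beta\le9\unu\sqrt{QE}.
\]
Hence $\sum_i\|\tau_i\|$, $|\ip{\bar\eta}\beta|$ and $|G^*-G(\bar y)|$ are all at most $CN\sigma/k$.

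After the final average, the stationarity residual of each agent is at most $C\sigma/k=CD/(\sqrt Nk)$. Together with the feasibility estimates, this proves both residual bounds. The objective bounds follow from \eqref{eq:h} and $RN\sigma=2D^2/\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

By \eqref{eq:sigma}, $\sum_{e\ni i}(\sigma_e+\|\eta_e^*\|)\le9\sigma$ for every $i$. So $\Sigma+\Lambda\le9N^2\smin$ and \eqref{eq:ell} holds. In particular, \eqref{eq:feas}, \eqref{eq:point} and \eqref{eq:port} are available.

\emph{A weighted estimate.} Let $\kappa_i>0$ be weights such that $\kappa_i\ge(1-\mu)\kappa_j$ for all neighbors $i,j$, and put $\kappa_e=\max_{i\in e}\kappa_i$. Since $B^\top\eta^*=0$,
\[
\sum_i\kappa_i\ip{\tau_i}{\xi_i^*-\bar\xi_i}=\sum_e\Big\langle\bar\eta_e-\eta_e^*,\ \sum_{i\in e}\kappa_iB_{ei}(\xi_i^*-\bar\xi_i)\Big\rangle .
\]
Replacing $\kappa_i$ by $\kappa_e$ changes the term of port $e$ by at most $\frac32\mu\kappa_e(9\rho_e+\|\eta_e^*\|)$. By monotonicity of $\partial g_e$ and \eqref{eq:port},
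\[
\ip{\bar\eta_e-\eta_e^*}{B_e(\xi^*-\bar\xi)}\le-\ip{\bar\eta_e-\eta_e^*}{\beta_e}\le-\mu(7t_e-26)\rho_e+\eps\|\eta_e^*\| .
\]
Using \eqref{eq:node} and \eqref{eq:point} on the left side, and then \eqref{eq:absorb}, we obtain
\begin{equation}\label{eq:weighted}
\tfrac12\sum_i\kappa_i\|\tau_i\|\le\sum_e\kappa_e\big(2\eps\|\eta_e^*\|-\mu(7t_e-52)\rho_e\big)\le C\eps\sigma\sum_i\kappa_i .
\end{equation}

\emph{Local averaging.} We use the sparse cover theorem of Awerbuch and Peleg \cite{ap}. For every connected graph on $N\ge2$ nodes and every integer $a\ge1$, it provides a family of node sets, called clusters, with three properties. Each cluster induces a connected subgraph of radius at most $Ca\log N$. Each ball of radius $a$ lies in some cluster. Each node belongs to at most $C\log N$ clusters.

Take $a=\lceil\mu^{-1}\log N\rceil$, and assign each agent to one cluster that contains its ball of radius $a$. Let $Y_Z$ be the set of agents assigned to cluster $Z$, and discard $Z$ if this set is empty. The weights $\kappa_i=(1-\mu)^{\dist(i,Y_Z)}$, with graph distance in the exponent, equal $1$ on $Y_Z$ and are at most $1/N$ outside $Z$. So \eqref{eq:weighted} gives $\sum_{j\in Y_Z}\|\tau_j\|\le C\eps\sigma|Z|$. Replace $s_i$ by
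\[
s_i-\tau_i+\sum_{Z\ni i}\frac1{|Z|}\sum_{j\in Y_Z}\tau_j .
\]
This preserves $\sum_is_i=0$ and leaves a stationarity residual of at most $C\eps\sigma\log N$ at each agent. With \eqref{eq:feas}, the bound on $\mc R_i$ follows.

Each cluster sum is gathered and broadcast on a tree of depth $O(a\log N)$ inside the cluster. A link serves $O(\log N)$ trees, so all sums take $O(a\log^2N)=O(\eps^{-1}\log^4N)$ rounds. The $2k$ rounds of Algorithm~\ref{alg} are within the same bound. \qed

\section{Proof of the Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:dhpr}]
We use the notation of \cite[Alg.~3]{dhpr}, in which $\lambda_U\ge1$ for this graph. Agent $1$ always has $\bar x_1^{k+1}=1$, so $x_1^k$ and $\hat x_1^{k+1}=2-x_1^k$ stay in $[0,2]$. All other agents share the same values $x^k$ and $\zeta^k:=\sigma s^k$, which obey
\[
\bar x^{k+1}=x^k-\zeta^k,\qquad\hat x^{k+1}=x^k-2\zeta^k,\qquad\hat\zeta^{k+1}=\zeta^k+\frac{2(\hat x^{k+1}-\hat x_1^{k+1})}{\lambda_UN}.
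\]
The Halpern step multiplies the hatted values by $(k+1)/(k+2)$. By induction, $|\zeta^k|\le6k/N$ and $|x^k|\le6k(k-1)/N$ as long as $6k(k-1)\le N$. Thus $|\bar x^k|\le6(k-1)^2/N\le\frac12$ for $k\le\sqrt{N/12}$. Then $\mc R_1^2\ge\frac12\cdot\frac{N-1}N\cdot\frac14\ge\frac1{16}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The argument combines local indistinguishability with an averaging inequality on the cube, in the spirit of Enflo \cite{enflo}. Replace every edge of the cube $\{\pm1\}^n$ by a path of $L$ links. Then $2^n\le N\le nL2^n\le2^{3n}$. Put $a_{ij}=1/(2\max\{\deg i,\deg j\})$ on the links, and complete $W$ on the diagonal.

Let $p=n$, $A_i=0$ and $f_i=0$. For a cube vertex $\zeta$, define $\Omega_\zeta=\{x:\ip\zeta x\ge\sqrt n/2\}$. For each agent $i$, define an instance $\mc I_i$ as follows. If $\zeta$ is a cube vertex within distance $T+1$ of $i$, then $r_\zeta$ is the indicator of $\Omega_\zeta$. All other regularizers vanish.

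Let $\zeta_0$ be a cube vertex nearest to $i$. Each constrained vertex differs from $\zeta_0$ in at most $(T+1+L/2)/L\le n/4$ coordinates. So $x^*=\zeta_0/\sqrt n$ solves $\mc I_i$ with zero multipliers.

Let $x_i$ be the output of agent $i$ on $\mc I_i$. If $j$ is a neighbor of $i$, then $\mc I_i$ and $\mc I_j$ agree within distance $T$ of $j$. Hence $j$ outputs $x_j$ on $\mc I_i$ too. Let $\varrho$ be the maximum over $i$ of the residual $\mc R_i$ on $\mc I_i$.

By \eqref{eq:Ri}, each cube vertex has $\dist(x_\zeta,\Omega_\zeta)\le\varrho$, and the sum of $\|x_\zeta-x_j\|^2$ over its $n$ links is at most $4n\varrho^2$. A link that meets no cube vertex has $\|x_i-x_j\|^2\le8\varrho^2$. The mean of $\|x_i-x_j\|^2$ over all links is therefore at most $8\varrho^2$. So the mean of $\|x_\zeta-x_{\zeta'}\|$ over the edges of the cube is at most $\sqrt8L\varrho$.

Let $\zeta$ be uniform on the cube, and let $\zeta^l$ be $\zeta$ with coordinate $l$ flipped. Then
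\[
\frac12-\varrho\le\frac{\mb E\ip\zeta{x_\zeta}}{\sqrt n}=\frac1{2\sqrt n}\sum_{l=1}^n\mb E\big[\zeta_l\,(x_\zeta-x_{\zeta^l})_l\big]\le\sqrt{2n}\,L\varrho .
\]
Thus $\varrho\ge1/(4L\sqrt n)=\sqrt n/(32T)\ge\sqrt{\log_2N}/(56T)$.
\end{proof}

\end{document}
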